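# ASYMPTOTIC NORMALITY AND OPTIMALITY OF CORRECTED JOINT METAMODEL-BASED SOBOL' INDEX ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We add a residual correction to joint metamodel-based Sobol' index estimators for stochastic simulation models. We assume that the input distribution is known, that the inputs of the $n$ runs can be chosen, and that the output has a finite moment of some order above four. For arbitrary metamodels, the corrected estimators satisfy a uniform Berry–Esseen bound after studentization and a negligible smoothing. Suppose also that the metamodels and a fitted sampling density are consistent, at any rate, and that the Monte Carlo sample size grows faster than $n$. Then the estimators are asymptotically normal at rate $\sqrt n$ and attain the local asymptotic minimax bound over all sequential designs. Nearest-neighbor fits provide the required consistency without any smoothness, in every dimension.

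## 1 INTRODUCTION

A Sobol' index is the share of output variance explained by a group of inputs. When a stochastic simulator is expensive, one can fit metamodels of its mean and variance functions from $n$ runs, and then compute the indices from a Monte Carlo (MC) sample of $N$ metamodel evaluations (Marrel et al. 2012). The metamodel error passes into the estimate, and a confidence interval has to account for it.

Zhang, Chen, and Wang (2023, Theorem 1), extending Janon et al. (2014), obtained a centered normal limit at rate $\sqrt N$ for two such estimators. They require the variance of the error in the mean metamodel, and the mean error in the variance metamodel, to be $o(1/N)$. With the usual squared error of order $n^{-2\beta/(2\beta+p)}$ for a $\beta$-smooth function of $p$ inputs, this forces $N=o(n^{2\beta/(2\beta+p)})$. The resulting intervals shrink more slowly than $n^{-1/2}$, and their validity depends on an unknown rate. Le Gratiet (2013) gave a related limit theorem for an idealized Gaussian process model.

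Other methods relax this requirement in part. For an independent and identically distributed (i.i.d.) sample, efficient estimators need smoothness (Da Veiga et al. 2023) or a regression error of $o_P(n^{-1/4})$ (Doksum and Samarov 1995; Dette and Han 2026, Theorem 2.4). Pick-freeze and nested estimators reach the rate $\sqrt n$ without smoothness (Sun et al. 2011; Zhang and Chen 2026), but the known efficiency results concern a prescribed design (Janon et al. 2014; Klein et al. 2024). Janon (2013) used a cheap model to reduce the pick-freeze variance, and Aufiero and Janson (2022) gave intervals that are valid for any surrogate. Boucharif et al. (2025) and Demange-Chryst and Boucharif (2026) identified optimal importance densities and control variates, which depend on the unknown model.

In this paper, we spend most of the runs on correcting the two estimators of Zhang, Chen, and Wang (2023). We assume a known input law, freely chosen runs, and $4+s$ output moments for some unknown $s>0$. For any finite family of indices, Theorem 1 gives the following.

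- **Validity for arbitrary metamodels.** A slightly smoothed studentized error is normal up to $O(\min(n,N)^{-s/11})$ for $s\le2$. The bound is uniform over metamodels, and over simulators with a given moment bound and variance bounded away from zero.
- **No rate conditions.** With consistent metamodels, the limit law of the earlier theorem holds whenever $N/n\to0$. With a consistent sampling density as well, we obtain the limit for every ratio of $N$ to $n$.
- **Optimality over all designs.** Under both consistency conditions and $N/n\to\infty$, the total asymptotic variance equals the local minimax bound over all sequential procedures.

Nearest-neighbor fits satisfy both consistency conditions, so a single procedure is optimal at every such simulator. We know of no earlier estimator with this property. The change of design is necessary: Proposition 3 shows that no procedure with bounded replication has both the uniform validity and the precision obtained here.

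Several ingredients are borrowed. The linear correction is the one-step correction of Doksum and Samarov (1995). The replicated statistic is a residual version of the unbiased estimator of Sun et al. (2011). The sampling density is a Neyman allocation learned from a pilot, as in Hahn et al. (2011). The new step is to show that a vanishing share of the budget, spent on clusters whose size is chosen from the data, removes the remaining bias at no first-order cost, however slowly the metamodels converge.

Section 2 constructs the estimators, Section 3 analyzes them, and Section 4 evaluates the limiting constants in an example.

## 2 CORRECTED JOINT METAMODEL-BASED ESTIMATION

The input $X\in\mathbb R^p$ has a known law $P$. We assume that we can sample from $P$ and from its conditional laws given subvectors $X_u$, as is the case for independent inputs. A run at $x$ returns $Y\sim Q(\cdot\mid x)$, independently of earlier runs. Write $m(x)$ and $v(x)$ for the mean and variance functions, and set
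$$\mu=\mathbb EY,\qquad V=\operatorname{Var}Y,\qquad g_u=\mathbb E(Y\mid X_u),\qquad S_u=\operatorname{Var}(g_u)/V .$$
The target is $S=(S_u)_{u\in\mathcal U}$, where $\mathcal U$ is a family of $D$ nonempty subsets of $\{1,\dots,p\}$. Unless stated otherwise, expectations and norms $\|\cdot\|_r$ refer to $X\sim P$ with all fitted functions held fixed.

Let $k=\min(n,N)$ and $J=\lceil\log k\rceil$. We use metamodels $\tilde m$ and $\tilde v$, clipped to $[-J,J]$ and $[0,J^2]$, and a probability density $\tilde q$ with respect to $P$. The choice $\tilde q\equiv1$ is allowed. Put $\tilde\mu=\mathbb E\tilde m$ and $\tilde g_u=\mathbb E(\tilde m\mid X_u)$.

**The Plug-in Estimators.** Each of the $N$ MC draws consists of $X\sim P$, an independent copy $X'$, and a draw $X^u$ from $P(\cdot\mid X_u)$ for each $u$. Thus $X_u$ is the frozen block. Let $\tilde m,\tilde m',\tilde m^u$ denote the metamodel values at these inputs, and let a bar denote a sample average. The two estimators of Zhang, Chen, and Wang (2023) have the form $\tilde A_u/\tilde V$, where
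$$\tilde A_u=\overline{\tilde m\tilde m^u}-\overline{\tilde m}\;\overline{\tilde m^u}\quad\text{or}\quad\tilde A_u=\overline{\tilde m(\tilde m^u-\tilde m')},\qquad\tilde V=\overline{\tilde m^2+\tilde v}-\overline{\tilde m}^{\,2}.$$

**The Corrected Estimators.** Fix a level $j\in\{2,\dots,J\}$ and a budget of $\nu$ runs. Let $q_j=(1-1/j)\tilde q+1/j$, and write $e=Y-\tilde m(X)$ for a residual. We collect two kinds of data, independently of each other and of the MC sample.

*Single runs.* Draw $\lfloor(1-1/j)\nu\rfloor$ independent inputs from $q_j\,dP$ and run the simulator once at each. For each input, let $G_u$ be the average of $\tilde m$ over $j^2$ fresh draws from $P(\cdot\mid X_u)$. Record
$$a=\frac e{q_j(X)},\qquad b=\frac{Y^2-\tilde m(X)^2-\tilde v(X)}{q_j(X)},\qquad c_u=\frac{2G_ue}{q_j(X)} .$$

*Clusters.* For each $u$, generate $\lfloor\nu/(Dj^3)\rfloor$ independent clusters. In a cluster, draw $X_u$ from its marginal law and run the simulator at $K=j^2$ independent draws from $P(\cdot\mid X_u)$. From the residuals $e_1,\dots,e_K$, record
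$$U_u=\frac1{K(K-1)}\sum_{i\ne l}e_ie_l .$$

These data use at most $\nu$ runs. With either choice of $\tilde A_u$, define
$$\hat S_u=\frac{\tilde A_u+\bar c_u+\bar U_u-2\overline{\tilde m}\,\bar a-\bar a^2}{\tilde V+\bar b-2\overline{\tilde m}\,\bar a-\bar a^2}.\tag{1}$$

Thus $\hat S=F(\bar W)$, where $F$ is a rational function and $\bar W$ collects the averages of $D+2$ independent samples. The means of $a$, $b$, $c_u$, and $U_u$ are, respectively,
$$\mu-\tilde\mu,\qquad\mathbb E(Y^2-\tilde m^2-\tilde v),\qquad2\,\mathbb E[\tilde g_u(g_u-\tilde g_u)],\qquad\|g_u-\tilde g_u\|_2^2 .$$
At $\theta=\mathbb E\bar W$, the numerator of (1) therefore equals $\operatorname{Var}(g_u)$ and the denominator equals $V$. Hence $F(\theta)=S$ for any metamodels.

Differentiation shows that $\mathcal L=\nabla F(\theta)(\bar W-\theta)$ is the sum of the centered averages of $\tilde H$ over the MC draws, of $Z=w/q_j(X)$ over the single runs, and of $U_u/V$ over the clusters (in coordinate $u$). Here
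$$\tilde H_u=V^{-1}\big\{\tilde h_u-2(\mu-\tilde\mu)\tilde m-S_u[(\tilde m-\mu)^2+\tilde v]\big\},\tag{2}$$
$$w_u=V^{-1}\big\{2(G_u-\mu)e-S_u[(Y-\mu)^2-(\tilde m-\mu)^2-\tilde v]\big\},\tag{3}$$
where $\tilde h_u=(\tilde m-\tilde\mu)(\tilde m^u-\tilde\mu)$ for the first estimator and $\tilde h_u=\tilde m(\tilde m^u-\tilde m')$ for the second. Apart from the rounding of sample sizes, $\mathcal L$ has covariance $\Omega=\Gamma/N+\Lambda_j/\nu$, with
$$\Gamma=\operatorname{Cov}(\tilde H),\qquad\Lambda_j=\frac j{j-1}\operatorname{Cov}_j(Z)+\frac{Dj^3}{V^2}\operatorname{diag}(\operatorname{Var}U_u).\tag{4}$$
The subscript in $\operatorname{Cov}_j$ indicates $X\sim q_j\,dP$. Let $\hat\Gamma$, $\hat\Lambda_j$, and $\hat\Omega=\hat\Gamma/N+\hat\Lambda_j/\nu$ be the delta-method estimates, which use $\nabla F(\bar W)$ and the sample covariance matrices. Undefined quantities may be assigned arbitrary values.

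**The Complete Procedure.**

1. Use at most $n/J$ runs, with any design and fitting method, to obtain $\tilde m$, $\tilde v$, and $\tilde q$.
2. For each $j=2,\dots,J$, compute $\hat\Lambda_j$ from fresh runs with budget $\lfloor n/J^2\rfloor$. These trials share one MC sample of size $N$. Let $\hat\jmath$ minimize $\operatorname{tr}\hat\Lambda_j$.
3. Compute $\hat S$ and $\hat\Omega$ at level $\hat\jmath$, from a fresh MC sample and fresh runs with budget $\nu=\lfloor(1-2/J)n\rfloor$.

The procedure uses at most $n$ runs, and steps 2 and 3 use $O(D(N+nJ^2))$ metamodel evaluations. A large level reduces the cost of the clusters but magnifies the effect of metamodel error. Step 2 balances the two effects without knowing that error.

## 3 ASYMPTOTIC ANALYSIS

We first analyze (1) with the metamodels held fixed. We then derive lower bounds for general designs, and finally treat the complete procedure.

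### 3.1 Analysis of the Estimators Using Fixed Metamodels

**Assumption 1** For some $s\in(0,2]$ and $L\ge1$, we have $\mathbb E|Y|^{4+s}\le L$ and $V\ge1/L$.

The procedure does not use $s$ or $L$. We write $A\lesssim B$ if $A\le CJ^CB$, where $C$ depends only on $(s,L,D)$. Let $\omega=1/(J\sqrt k)$, and let $\zeta$ be a standard normal variable independent of all data. Adding $\omega\zeta$ keeps the variance from collapsing, for example when an index is zero. This device follows Rinaldo et al. (2019).

**Proposition 1** Let Assumption 1 hold. Fix $\tilde m$, $\tilde v$, $\tilde q$, a level $j\le J$, and a budget $\nu\ge\lfloor n/J^2\rfloor$. Outside an event of probability $\lesssim k^{-s/10}$,
$$\|\hat\Gamma-\Gamma\|+\|\hat\Lambda_j-\Lambda_j\|\lesssim k^{-s/10}.\tag{5}$$
Moreover, for every unit vector $\lambda\in\mathbb R^D$,
$$\sup_x\left|\mathbb P\left(\frac{\lambda^\top(\hat S-S)+\omega\zeta}{(\lambda^\top\hat\Omega\lambda+\omega^2)^{1/2}}\le x\right)-\Phi(x)\right|\lesssim k^{-s/10},\tag{6}$$
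and (6) also holds with $\Omega$ in place of $\hat\Omega$.

*Proof.* We may assume that $k$ exceeds a constant depending on $(s,L,D)$. Each of the $D+2$ samples then has size $\gtrsim k$.

Let $r=2+s/2$. Every summand in $\bar W$ has $r$th absolute moment $\lesssim1$. Indeed, the MC summands are bounded by $CJ^2$. The single-run summands are bounded by $C(Y^2+J^2)/q_j$, and $q_j\ge1/J$. For the clusters, $|U_u|\le K^{-1}\sum_ie_i^2$. In particular, $|\theta|\lesssim1$.

The coordinates of $F$ are ratios of quadratic polynomials whose denominator at $\theta$ is $V\ge1/L$. Hence the first two derivatives of $F$ are $\lesssim1$ on the ball of radius $k^{-3/8}$ about $\theta$. By Chebyshev's inequality, $\bar W$ leaves this ball with probability $\lesssim k^{-1/4}$. Inside the ball,
$$|\hat S-S-\mathcal L|\lesssim k^{-3/4},\qquad\|\nabla F(\bar W)-\nabla F(\theta)\|\lesssim k^{-3/8}.\tag{7}$$

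For independent centered variables and $1\le\rho\le2$, von Bahr and Esseen (1965) proved that $\mathbb E|\sum\xi_i|^\rho\le2\sum\mathbb E|\xi_i|^\rho$. Apply this with $\rho=r/2\le3/2$ to products of two coordinates of the summands. Each empirical second moment is then within $k^{-s/10}$ of its mean, except with probability $\lesssim k^{-s/4+\rho s/10}\le k^{-s/10}$. Together with (7) and $s/10<1/4$, this proves (5).

Let $\varsigma^2$ be the variance of $T=\lambda^\top\mathcal L+\omega\zeta$, so that $\varsigma^2\ge\omega^2\gtrsim1/k$. For $2<r\le3$, the Berry–Esseen inequality bounds the Kolmogorov distance between a standardized sum of independent centered variables and $\Phi$ by $C\sum\mathbb E|\xi_i|^r/\varsigma^r$ (Petrov 1995, Chapter 5). The terms of $\lambda^\top\mathcal L$ contribute $\lesssim k^{1-r}$ to this sum. The term $\omega\zeta$ contributes arbitrarily little once it is split into many independent normal pieces. The distance for $T/\varsigma$ is therefore $\lesssim k^{1-r/2}=k^{-s/4}$.

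On the events above, the remainder in (7), divided by $\varsigma$, is $\lesssim k^{-1/4}$. Rounding changes the covariance by $\lesssim k^{-2}$. By (5), both $\lambda^\top\hat\Omega\lambda+\omega^2$ and $\lambda^\top\Omega\lambda+\omega^2$ thus equal $\varsigma^2$ up to a relative error $\lesssim k^{-s/10}$. Since $\sup_x|\Phi((1+\epsilon)x+\epsilon')-\Phi(x)|\le C(|\epsilon|+|\epsilon'|)$ for $|\epsilon|\le1/2$, both forms of (6) follow. $\square$

### 3.2 Lower Bounds for Sequential Designs

Define $\phi=(\phi_u)_{u\in\mathcal U}$ by
$$\phi_u=V^{-1}\big\{2(g_u-\mu)(Y-m)-S_u[(Y-\mu)^2-(m-\mu)^2-v]\big\},$$
so that $\mathbb E(\phi\mid X)=0$. With the convention $0/0=0$, let
$$\Sigma(x)=\mathbb E(\phi\phi^\top\mid X=x),\qquad\tau=\sqrt{\operatorname{tr}\Sigma},\qquad\sigma_*=\mathbb E\tau(X),\qquad\Sigma_*=\sigma_*\,\mathbb E\frac{\Sigma(X)}{\tau(X)}.\tag{8}$$
Then $\operatorname{tr}\Sigma_*=\sigma_*^2$.

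A *sequential procedure* knows $P$ and makes at most $n$ runs. It chooses each input from the earlier data and auxiliary randomness, and returns an estimate $\check S_n$. All the simulation designs mentioned in Section 1 are of this kind.

For a bounded $\mathbb R^D$-valued function $\psi$ with $\int\psi(x,y)Q(dy\mid x)=0$ for all $x$, define the perturbed simulator $Q_t(dy\mid x)=(1+t^\top\psi(x,y))Q(dy\mid x)$ for small $t$. The *local risk* of a sequence of procedures at $Q$ is
$$\mathcal R=\sup_{\psi,\,R,\,M}\ \liminf_{n\to\infty}\ \sup_{|t|\le R/\sqrt n}\mathbb E_{Q_t}\min\{n|\check S_n-S(Q_t)|^2,M\},$$
where $R$ and $M$ range over the positive reals. The next proof uses the van Trees argument of Gill and Levit (1995). Armstrong (2022) gives related bounds for adaptive treatment assignment.

**Proposition 2** Under Assumption 1, every sequence of sequential procedures has $\mathcal R\ge\sigma_*^2$.

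*Proof.* Under $Q_t$, the quantities $\mu$, $\mathbb EY^2$, and $g_u$ are affine in $t$. Hence $S(t)=S(Q_t)$ is rational and smooth near zero. Differentiating, and using $\mathbb E(\psi\mid X)=0$, gives $\operatorname{div}S(0)=\mathbb E[\phi^\top\psi]$.

Let $\psi_0=\phi/\tau$ where $0<\tau<\infty$, and $\psi_0=0$ elsewhere. Take $\psi$ to be $\psi_0\mathbf 1\{|\psi_0|\le B\}$ minus its conditional mean given $x$. Then $\int|\psi|^2Q(dy\mid x)\le1$ for every $x$, and
$$\mathbb E[\phi^\top\psi]=\mathbb E\big[|\phi|^2\tau^{-1}\mathbf 1\{|\psi_0|\le B\}\big]\ \uparrow\ \sigma_*\qquad(B\to\infty).$$

Fix $B$ and $R$. The points $S(t)$ with $|t|\le R/\sqrt n$ lie in a ball of radius $CR/\sqrt n$. Project $\check S_n$ onto this ball. For $M\ge4C^2R^2$, the untruncated loss of the projection is at most the truncated loss of $\check S_n$. It therefore suffices to bound the quadratic risk of bounded estimators.

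We may assume that exactly $n$ runs are made. The rules that choose the inputs do not depend on $t$, so the likelihood ratio is $\ell_t=\prod_{i\le n}(1+t^\top\psi(x_i,Y_i))$. Under $Q_t$, the score $\nabla\log\ell_t$ is a sum of martingale differences. Its mean squared norm is at most $n/(1-|t|\|\psi\|_\infty)$.

Take a smooth density $\pi$ supported in the unit ball with $I=\int|\nabla\pi|^2/\pi<\infty$. Rescale it to a density $\pi_n$ on the ball of radius $R/\sqrt n$. Integration by parts gives
$$\int\mathbb E_{Q_t}\big[(\check S_n-S(t))^\top\nabla\log(\ell_t\pi_n)\big]\pi_n\,dt=\int\operatorname{div}S(t)\,\pi_n\,dt .$$
By the Cauchy–Schwarz inequality,
$$n\int\mathbb E_{Q_t}|\check S_n-S(t)|^2\pi_n\,dt\ \ge\ \frac{(\mathbb E[\phi^\top\psi])^2+o(1)}{1+I/R^2+o(1)} .$$
Let $n$, then $R$, then $B$ tend to infinity. $\square$

The next result explains the role of the clusters. It uses random sign perturbations in the manner of Ritov and Bickel (1990).

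**Proposition 3** Let $p=1$, let $X$ be uniform on $[0,1]$, and let $u=\{1\}$. Consider a sequential procedure that makes at most $K$ runs at any one input. Suppose it returns an interval that covers $S_u$ with probability at least $0.9$ for every simulator with outputs in $\{-1,1\}$ and $V\ge1/2$. If the output is a fair sign independent of $X$, then with probability at least $2/3$ the interval has length at least $1/(8+20(K-1)\sqrt n)$.

*Proof.* Let $Q^0$ be the fair-sign simulator, and put $\epsilon^2=1/(4+10(K-1)\sqrt n)$. Split $[0,1]$ into $M$ equal cells. On cell $l$ let $m=\epsilon\xi_l$, where the $\xi_l$ are independent fair signs. Then $V\ge3/4$, and $S_u=(\epsilon^2-\mu^2)/(1-\mu^2)\to\epsilon^2$ in probability as $M\to\infty$.

Distinct inputs eventually lie in distinct cells. By bounded convergence, the likelihood ratio of this mixture to $Q^0$ converges in $L^2$ to $\prod_i(1+\epsilon\rho_iY_i)$. Here $\rho_i=\tanh(T_i\operatorname{artanh}\epsilon)$ is the posterior mean of the relevant sign, and $T_i$ is the sum of the earlier outputs at the $i$th input.

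Since $|\rho_i|\le2(K-1)\epsilon$, the limit has second moment at most $\exp(4n(K-1)^2\epsilon^4)\le e^{0.04}$. The total variation distance is thus below $0.11$ for large $M$. Under $Q^0$, the interval therefore contains a point above $\epsilon^2/2$ with probability at least $0.78$. It also contains $0$ with probability at least $0.9$. Both events occur with probability at least $0.68$. $\square$

For $K=1$, as with an i.i.d. or Latin hypercube sample, uniformly valid intervals cannot shrink at all.

### 3.3 Analysis of the Estimators Using Trained Metamodels

From now on, the simulator is fixed and limits are taken as $k\to\infty$.

**Assumption 2** $\delta:=\|\tilde m-m\|_4+\|\tilde v-v\|_2\to0$ in probability.

**Assumption 3** Either $\sigma_*=0$, or $\|\tilde q-\tau/\sigma_*\|_1\to0$ in probability.

If unclipped metamodels satisfy Assumption 2, so do their clipped versions, because $J\to\infty$. By interpolation, Assumption 2 follows from the $L^2$ convergence and moment bounds in Assumptions 2, 3′, and 4 of Zhang, Chen, and Wang (2023). Those authors allow a constant offset in $\tilde m$. Adding the average residual from a held-out i.i.d. part of the step 1 runs removes it.

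**Proposition 4** Under Assumption 1, Assumptions 2 and 3 hold for nearest-neighbor fits that use no knowledge of $Q$.

*Proof.* Train on $n_0=\lfloor n/J\rfloor$ i.i.d. runs with inputs from $P$. Use $\lceil\sqrt{n_0}\rceil$ neighbors, sharing weights equally among ties. Stone (1977) proved that this estimate converges in $L^r$ to the regression function, for every input law and every response with a finite $r$th moment, $r\ge1$.

We thus obtain estimates $\hat m_i$ of $m_i=\mathbb E(Y^i\mid X)$ that are consistent in $L^{4/i}$ for $i\le4$, and estimates of $g_u$ that are consistent in $L^4$. Integrating against $P$ gives consistent estimates of $\mu$, $V$, and $S$. The clipped versions of $\hat m_1$ and $\hat m_2-\hat m_1^2$ satisfy Assumption 2.

Give $m_i$ weight $i$ and $g_u$ weight one. Then $\tau^2$ is a polynomial of weighted degree at most four in these functions, with coefficients continuous in $(\mu,V,S)$. By Hölder's inequality, its plug-in estimate converges in $L^1$. The square root $\hat\tau$ of the positive part of that estimate therefore converges to $\tau$ in $L^2$. Take $\tilde q=\hat\tau/\int\hat\tau\,dP$, or $\tilde q\equiv1$ if the integral vanishes. $\square$

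Let $H$ be (2) evaluated at the true functions $m$ and $v$, and let $\Sigma_{\rm MC}=\operatorname{Cov}(H)$. For the first estimator, the diagonal entries of $\Sigma_{\rm MC}$ are the variances $\sigma_S^2$ of Zhang, Chen, and Wang (2023). For the second, they agree with their $\sigma_T^2$ when $\mu=0$; our formula keeps the first factor uncentered, as the estimator does.

**Proposition 5** Under Assumptions 1 and 2, $\Gamma\to\Sigma_{\rm MC}$ in probability and $\Lambda_{\hat\jmath}=O_P(1)$. If Assumption 3 also holds, then $\Lambda_{\hat\jmath}\to\Sigma_*$ in probability. If instead $\tilde q\equiv1$, then $\Lambda_{\hat\jmath}\to\mathbb E\Sigma(X)$ in probability.

*Proof.* Hölder's inequality gives $\|\tilde H-H\|_2\to0$ in probability, which proves the first claim. By (5) and a union bound over the levels,
$$\operatorname{tr}\Lambda_{\hat\jmath}\le\min_{2\le j\le J}\operatorname{tr}\Lambda_j+o_P(1).\tag{9}$$
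We work on the event $\delta\le1$, with constants $C$ that do not depend on $j$.

*Upper bound on the trace.* From (3),
$$V(w_u-\phi_u)=2(G_u-\mu)(m-\tilde m)+2(G_u-g_u)(Y-m)+S_u\big[(\tilde m-\mu)^2-(m-\mu)^2+\tilde v-v\big].$$
Since $G_u$ averages $j^2$ conditionally independent terms, $\|G_u-\tilde g_u\|_4\le C/j$. Also $\|\tilde g_u-g_u\|_4\le\delta$. Hence $\|w-\phi\|_2\le C(\delta+1/j)$. Using $q_j\ge1/j$, we obtain
$$\big(\operatorname{tr}\operatorname{Cov}_j(Z)\big)^{1/2}\le\|w/\sqrt{q_j}\|_2\le\big(\mathbb E[\tau^2/q_j]\big)^{1/2}+C\sqrt j\,(\delta+1/j).$$

Given $X_u$, the residuals in a cluster are i.i.d. with mean $\Delta=g_u-\tilde g_u$ and some variance $\varrho^2$, where $\mathbb E\varrho^4\le\mathbb Ee^4\le C$. Centering them and expanding gives
$$\mathbb E(U_u^2\mid X_u)=\Delta^4+\frac{4\Delta^2\varrho^2}K+\frac{2\varrho^4}{K(K-1)} .$$
Since $K=j^2$, it follows that $j^3\operatorname{Var}U_u\le C(j^3\delta^2+1/j)$. By (4), for each fixed $j$,
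$$\operatorname{tr}\Lambda_j\le\frac j{j-1}\Big\{\big(\mathbb E[\tau^2/q_j]\big)^{1/2}+\frac C{\sqrt j}\Big\}^2+\frac Cj+o_P(1).\tag{10}$$
Taking $j=2$ in (9) and (10) gives $\Lambda_{\hat\jmath}=O_P(1)$.

Under Assumption 3, dominated convergence gives $\mathbb E[\tau^2/q_j]\le\frac j{j-1}\sigma_*^2+o_P(1)$ for fixed $j$. Since $j$ may be arbitrarily large in (9) and (10),
$$\operatorname{tr}\Lambda_{\hat\jmath}\le\sigma_*^2+o_P(1).\tag{11}$$
If $\tilde q\equiv1$, the same argument gives $\operatorname{tr}\Lambda_{\hat\jmath}\le\mathbb E\tau^2+o_P(1)$.

*Identification of the limit.* Let $q=q_{\hat\jmath}$ and $\phi^\dagger=\mathbb E(w\mid X,Y)-\mathbb E(w\mid X)$. Then
$$\phi_u^\dagger=\phi_u+2(\tilde g_u-g_u)(Y-m)/V,$$
so $\|\phi^\dagger-\phi\|_2\le C\delta$ at every level. Define $\Sigma^\dagger$, $\tau^\dagger$, and $\sigma^\dagger=\mathbb E\tau^\dagger$ from $\phi^\dagger$ as in (8). In probability, $\Sigma^\dagger\to\Sigma$ in $L^1$, $\tau^\dagger\to\tau$ in $L^2$, and $\sigma^\dagger\to\sigma_*$.

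The law of total covariance, applied first given $(X,Y)$ and then given $X$, shows that
$$\Lambda_{\hat\jmath}\succeq\Xi:=\mathbb E[\Sigma^\dagger/q]$$
in the positive semidefinite order. If $\tilde q\equiv1$, then $\Xi\to\mathbb E\Sigma(X)$, and the trace bound finishes the proof.

Now suppose Assumption 3 holds. Because $\mathbb Eq=1$,
$$\operatorname{tr}\Xi-(\sigma^\dagger)^2=\mathbb E\big(\tau^\dagger/\sqrt q-\sigma^\dagger\sqrt q\big)^2\ge0 .$$
By (11), this quantity and the positive semidefinite matrix $\Lambda_{\hat\jmath}-\Xi$ both tend to zero in probability. Using $\|\Sigma^\dagger\|\le(\tau^\dagger)^2$ and the Cauchy–Schwarz inequality,
$$\big\|\Xi-\sigma^\dagger\mathbb E[\Sigma^\dagger/\tau^\dagger]\big\|\le\mathbb E\big|(\tau^\dagger)^2/q-\sigma^\dagger\tau^\dagger\big|\le(\operatorname{tr}\Xi)^{1/2}\big(\operatorname{tr}\Xi-(\sigma^\dagger)^2\big)^{1/2}=o_P(1).$$
Finally, the map $A\mapsto A/\sqrt{\operatorname{tr}A}$ is continuous on positive semidefinite matrices, and $\|\Sigma^\dagger/\tau^\dagger\|\le\tau^\dagger$ is bounded in $L^2$. Uniform integrability, along almost surely convergent subsequences, gives $\mathbb E[\Sigma^\dagger/\tau^\dagger]\to\mathbb E[\Sigma/\tau]$ in probability. $\square$

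We can now state the main result.

**Theorem 1** Let Assumption 1 hold, and let $\hat S$ be either corrected estimator produced by steps 1–3.

1. For every training method, all $n$ and $N$, and every unit vector $\lambda$,
$$\sup_x\left|\mathbb P\left(\frac{\lambda^\top(\hat S-S)+\omega\zeta}{(\lambda^\top\hat\Omega\lambda+\omega^2)^{1/2}}\le x\right)-\Phi(x)\right|\le Ck^{-s/11},$$
where $C$ depends only on $(s,L,D)$. For every $z>0$, the interval
$$\lambda^\top\hat S\pm\big\{z(\lambda^\top\hat\Omega\lambda+\omega^2)^{1/2}+\omega\sqrt J\big\}\tag{12}$$
covers $\lambda^\top S$ with probability at least $2\Phi(z)-1-Ck^{-s/11}$.

2. If Assumption 2 holds, $N\to\infty$, and $N/n\to0$, then $\sqrt N(\hat S-S)\xrightarrow{d}\mathcal N(0,\Sigma_{\rm MC})$.

3. If Assumptions 2 and 3 hold, $k\to\infty$, $k/N\to\alpha$, and $k/n\to\beta$, then
$$\sqrt k(\hat S-S)\xrightarrow{d}\mathcal N(0,\alpha\Sigma_{\rm MC}+\beta\Sigma_*),$$
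and $k\hat\Omega$ converges in probability to this covariance. If Assumption 3 is replaced by $\tilde q\equiv1$, the same holds with $\mathbb E\Sigma(X)$ in place of $\Sigma_*$.

4. If Assumptions 2 and 3 hold and $N/n\to\infty$, then $\hat S$ has local risk $\mathcal R=\sigma_*^2$, the minimum over all sequential procedures.

With the fits of Proposition 4, Assumptions 2 and 3 hold automatically.

*Proof.* Condition on steps 1 and 2. The bound (6) is uniform in the fitted functions and the level, so it survives averaging. Also $J^Ck^{-s/10}\le C'k^{-s/11}$. This proves the first claim of part 1. The second follows because $\mathbb P(|\zeta|>\sqrt J)\le2e^{-J/2}\le2k^{-1/2}$.

For parts 2 and 3, use (6) with $\Omega$. Conditionally on steps 1 and 2, the law of $\sqrt k\,\lambda^\top(\hat S-S)+\zeta/J$ is within Kolmogorov distance $o(1)$ of $\mathcal N(0,k\lambda^\top\Omega\lambda+J^{-2})$. Since $\nu/n\to1$, Proposition 5 shows that $k\Omega$ converges in probability to the stated covariance. In part 2, this needs only $\Lambda_{\hat\jmath}=O_P(1)$. The Cramér–Wold device gives the normal limits, and (5) gives the convergence of $k\hat\Omega$.

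For part 4, we have $k=n$ eventually. Fix $\psi$ and a sequence $t_n=O(n^{-1/2})$. For large $n$, the simulator $Q_{t_n}$ satisfies Assumption 1 with $2L$ in place of $L$.

Steps 1 and 2 use at most $2n/J$ runs. The likelihood ratio of their data under $Q_{t_n}$ relative to $Q$ has second moment at most $(1+C|t_n|^2)^{2n/J}\to1$. The two laws of $(\tilde m,\tilde v,\tilde q,\hat\jmath)$ therefore have total variation distance tending to zero.

For fixed values of these objects, replacing $Q$ by $Q_{t_n}$ changes $\Gamma$ and $\Lambda_j$ by $\lesssim|t_n|$, uniformly in $j\le J$. Indeed, $\mu$, $V$, and $S$ change by $O(|t_n|)$, the density ratio of a run or a cluster is $1+O(J^2|t_n|)$, and all second moments involved are $\lesssim1$. Hence $n\Omega\to\Sigma_*$ in probability under $Q_{t_n}$ as well.

Applying (6) to $Q_{t_n}$ gives $\sqrt n(\hat S-S(Q_{t_n}))\xrightarrow{d}\mathcal N(0,\Sigma_*)$. The truncated risk along every such sequence thus has a limit that is at most $\operatorname{tr}\Sigma_*=\sigma_*^2$. So $\mathcal R\le\sigma_*^2$, and Proposition 2 gives equality. $\square$

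The terms involving $\omega$ widen (12) by only $o(k^{-1/2})$, so uniform validity costs nothing at first order. For a deterministic simulator $\sigma_*=0$, and part 3 gives an error of $o_P(n^{-1/2})$ when $N/n\to\infty$. Likewise, at the fair-sign simulator of Proposition 3, the interval (12) has length $o_P(n^{-1/2})$ under Assumption 2 when $N\ge n$. No uniformly valid procedure with bounded replication can achieve this.

## 4 NUMERICAL EVALUATION

We evaluate the limiting constants for the stochastic Ishigami model used by Zhang, Chen, and Wang (2023),
$$Y=\sin X_1+7\sin^2X_2+0.1X_3^4\sin X_1 .$$
The three variables are independent and uniform on $[-\pi,\pi]$, and $X_3$ acts as noise. Each first-order index is treated separately. The values below come from moment calculations, not from simulation.

**Computation.** The noise is $Y-m=\xi\sin X_1$ with $\xi=0.1(X_3^4-\pi^4/5)$. Its moments $\kappa_i=\mathbb E\xi^i$ are $\kappa_2\approx6.747$, $\kappa_3\approx24.27$, and $\kappa_4\approx172.4$, and $V\approx13.845$. With $h=g_u-\mu-S_u(m-\mu)$,
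$$V^2\tau^2=4\kappa_2h^2\sin^2X_1-4S_u\kappa_3h\sin^3X_1+S_u^2(\kappa_4-\kappa_2^2)\sin^4X_1 .$$
Averaging over $X_2$ gives approximately $61.30\sin^4X_1+16.29\sin^2X_1$ for $u=\{1\}$, and $126.77\sin^4X_1+51.40\sin^2X_1$ for $u=\{2\}$. We bound the optimal constant by $\sigma_*^2\le\mathbb E|\sin X_1|\cdot\mathbb E[\tau^2/|\sin X_1|]$.

The benchmark is the efficient estimator for an i.i.d. sample with unknown input law (Dette and Han 2026). Its influence function is
$$V^{-1}\{2(g_u-\mu)(Y-\mu)-(g_u-\mu)^2-S_u(Y-\mu)^2\}.$$
This differs from $\phi_u$ by a function of $X$, so for every simulator its variance is at least $\mathbb E\tau^2\ge\sigma_*^2$.

Table 1: Asymptotic standard deviations multiplied by $\sqrt n$, with $N/n\to\infty$.

| Estimator | $u=\{1\}$ | $u=\{2\}$ |
|---|---|---|
| Efficient for an i.i.d. sample | 0.666 | 0.785 |
| Corrected, $\tilde q\equiv1$ | 0.403 | 0.618 |
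| Corrected, under Assumption 3 | $\le0.348$ | $\le0.537$ |

**Results.** To match the last row of Table 1 asymptotically, the i.i.d. estimator needs at least 3.6 times as many runs for the first index and 2.1 times as many for the second. The gain comes from using the known input law and from placing runs where they are most informative. These are limiting statements. The budget fractions in Section 2 were chosen to keep the proofs short and require a large $n$; we have not studied how to tune them for moderate budgets.
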